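\documentclass[12pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof That $3.4$ Bits per Reward Suffice for Multi-Arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed multi-armed bandit (MAB) problem, every reward must be
compressed before it reaches the learner. The main theorem of Hanna, Yang and
Fragouli says that their quantizer, QuBan, spends on average at most $3.4$ bits
per reward, plus a remainder that depends on how the quantizer is centered. We
give a short proof of all three parts of this theorem, with explicit constants.
One application of Jensen's inequality replaces the original tail analysis and
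gives two of the parts, with $3.3$ in place of $3.4$. The remaining part follows
from an exponential moment and Bernoulli's inequality. This argument also
removes the $1/\sqrt n$ term from that part, and avoids a step of the original
proof that fails when there are many arms.
\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) learner repeatedly chooses an arm and uses the random
rewards to improve its later choices \cite{LS}. When the rewards are measured by
remote agents with weak transmitters, the length of their messages matters
alongside the regret. Hanna, Yang and Fragouli \cite{HYF} designed QuBan for
this setting. It rounds each reward at random to a grid, and gives short
codewords to the grid points near the learner's guess of the mean. Their main
result \cite[Theorem~1]{HYF} bounds the expected number of bits per reward by
$3.4$ plus a remainder, for three ways of making the guess.

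The proof in \cite{HYF} writes the message length as a sum of indicator and
logarithmic terms, splits these with a free parameter, and sums a series of tail
probabilities. Our question is: \emph{can the theorem be read off directly from
the shape of the code?}

We show that it can. If the reward lies at distance $v$ from the range covered
by the short codewords, the mean message length is at most $3+4\log_2(1+v)$.
Jensen's inequality then settles two of the three guesses. The length is also at
most $3+5^v/4$, and this reduces the last guess to the series
$\sum_{m\ge1}2^{-m}/m=\ln2$. Apart from elementary inequalities, the only
outside result we use is Hoeffding's lemma.

\noindent\textbf{Related Work.}
We know of no other proof of the theorem besides that of its authors. Our
numbering and comments refer to the arXiv text of \cite{HYF}; we have not
examined the proofs in its conference version or in the journal version
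\cite{HYFj}.

\noindent{\em Bandits with limited communication.}
The model and the scheme are from \cite{HYF}. So are two ideas that we keep and
verify below: an integer center does not affect the decoded reward, and the
error of the running average splits into regret and noise. Mayekar, Scarlett and
Tan \cite{MST} give a simpler route to the \emph{lower} bound of \cite{HYF}, up
to constants. Other schemes and feedback models are studied in
\cite{VSS,MHP,LMJS}.

\noindent{\em Variable-length coding.}
Bounding an expected code length through the concavity of the logarithm is
classical \cite{Elias}, and is used for quantized gradients in \cite{QSGD}.

\noindent{\em Analysis of MAB algorithms.}
Drawing each arm's rewards in advance \cite[Section~4.6]{LS}, and summing
exponential bounds over the number of pulls of an arm \cite{ACF}, are standard
devices.

\noindent\textbf{Paper Organization.}
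Section~\ref{sec:model} fixes the model, and Section~\ref{sec:example} gives an
example that guides the proof. Section~\ref{sec:alg} recalls QuBan, and
Section~\ref{sec:main} states the results. The proofs are in
App.~\ref{app:prop} and App.~\ref{app:thm}. App.~\ref{app:var}, on which they do
not depend, treats a variant of the encoder.

\section{Model and Notation}\label{sec:model}
\textbf{MAB Framework.}
At iteration $t=1,\dots,n$, an arbitrary, possibly randomized, algorithm picks
an arm $A_t$. The reward is $r_t=\mu_{A_t}+\eta_t$, where $\mu_{A_t}$ is the
mean of the arm. In the $k$-armed case we write $\mu^*=\max_i\mu_i$ and
$\Delta_i=\mu^*-\mu_i$, and $R_t=\sum_{j\le t}\E\Delta_{A_j}$ is the expected
regret of the run after $t$ iterations. In the linear case
$A_t\in\mathbb R^d$ and $\mu_{A_t}=\langle\theta_*,A_t\rangle$ for an unknown
$\theta_*$.

\noindent{\em Notation.}
We write $\log$ for $\log_2$ and $x_+$ for $\max\{x,0\}$. The symbol $\E_t$
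denotes expectation given all that has happened before $r_t$ is observed,
including the choice of $A_t$.

\textbf{System Setup.}
The learner sends $A_t$ and a guess $\hat\mu(t)$ of its mean to a memoryless
agent, free of charge. The agent observes $r_t$ and replies with $B_t$ bits,
from which the learner decodes a value $\hat r_t$.

\textbf{Performance Metric.}
We bound the expectation of $\bar B(n)=\frac1n\sum_{t=1}^nB_t$.

\section{A Case Where the Number of Arms Matters}\label{sec:example}
Let the guess $\hat\mu(t)$ be the average of the earlier decoded rewards of arm
$A_t$, or $0$ if there are none. For $1$-subgaussian rewards,
\cite[App.~C]{HYF} relies on the estimate
\[
\frac1n\sum_{t=1}^n\E\log\bigl(1+|\hat\mu(t)-\mu_{A_t}|\bigr)
\le\frac1n\sum_{i=1}^k\log(1+|\mu_i|)+\frac4{\sqrt n}.
\]
Take $k=n/2$ arms with rewards uniform on $\{-1,1\}$, which QuBan conveys
exactly, and pull each arm twice. The guess is off by $1$ at every second pull.
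The left side is then $1/2$, while the right side is $4/\sqrt n$. So the
estimate fails for large $n$.

A bound with a universal constant therefore cannot rest on the guesses becoming
accurate. We will show instead that the first pull of an arm with a small mean
costs well below $3.4$ bits, and that this saving covers all later overruns of
the same arm.

\section{QuBan and Its Message Length}\label{sec:alg}
As in the proof of \cite[Theorem~1]{HYF}, the grid spacing equals the
subgaussian parameter $\sigma$; in the notation of that paper, $\epsilon=X_t=1$.
Dividing all rewards and guesses by $\sigma$ changes no message. Hence
\emph{we take $\sigma=1$, except in the statements of Assumption~\ref{assum} and
Theorem~\ref{thm}.}

\subsection{Choices for $\hat\mu(t)$}
An empty average is $0$ in the following.\\
$\bullet$ \textbf{Avg-arm-pt:} the average of the $\hat r_j$ with $j<t$ and
$A_j=A_t$.\\
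$\bullet$ \textbf{Avg-pt:} the average of all $\hat r_j$ with $j<t$.\\
$\bullet$ \textbf{Linear bandits:} $\langle\theta_t,A_t\rangle$, where
$\theta_t$ is the learner's current estimate of $\theta_*$.

\subsection{QuBan Components}
Define the center, the window and the overshoot by
\[
c_t=\lfloor\hat\mu(t)\rfloor,\qquad W_t=[c_t-2,\,c_t+3],\qquad
v_t=\dist(r_t,W_t).
\]
The agent draws a fresh $U_t$, uniform on $[0,1)$, and forms the unbiased
rounding $\hat r_t=\lfloor r_t+U_t\rfloor$. Since $c_t$ is an integer, this is
the same as rounding $r_t-c_t$ and adding $c_t$ back. It transmits $\hat r_t$ in
up to three steps \cite[Algorithm~2]{HYF}.
\begin{enumerate}
\item Three bits name one of the six integers of $W_t$, or else the side of
$W_t$ on which $\hat r_t$ lies.
\item If $\hat r_t\notin W_t$, one bit tells whether $\dist(\hat r_t,W_t)=1$.
\item If the distance is larger, then $v_t>1$; let $p=\lfloor\log v_t\rfloor$.
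The position of $2^p$ in the list $0,1,2,4,\dots$ is sent in unary, using $p+2$
bits. Another $p+1$ bits give
$\dist(\hat r_t,W_t)\in\{2^p,\dots,2^{p+1}\}$.
\end{enumerate}
Given $r_t$ and the past, $\dist(\hat r_t,W_t)$ is an unbiased rounding of
$v_t$. So the mean of $B_t$ over $U_t$ is at most $3+g(v_t)$, where
\begin{equation}\label{eq:g}
g(v)=\begin{cases}
v,&0\le v\le1,\\
(2-v)+4(v-1)=3v-2,&1<v<2,\\
4+2\log v,&v\ge2.
\end{cases}
\end{equation}

\noindent{\em Conventions.}
One rounding serves all three steps, so that $\hat r_t$ has the law specified in
\cite[App.~B]{HYF}. The decoder in \cite[Algorithm~1]{HYF} bases Step~3 on
$v_t-1$ instead of $v_t$. That can only shorten the message, so \eqref{eq:g}
covers both choices. The prose of \cite[App.~A]{HYF} enters Step~3 slightly more
often than the pseudo-code does; App.~\ref{app:var} proves the original theorem
for that variant too.

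\section{Main Results}\label{sec:main}
We need only the part of \cite[Assumption~1]{HYF} that concerns the rewards.

\begin{assum}\label{assum}
The noise is $\sigma^2$-subgaussian:
$\E_te^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In
the $k$-armed case, the law of $r_t$ given $A_t$ and the past depends only on
the arm $A_t$.
\end{assum}

Our first result bounds the cost of one message, for any guess. It is proved in
App.~\ref{app:prop}.

\begin{prop}\label{prop}
Let $D_t=|\hat\mu(t)-\mu_{A_t}|$ and $\delta_t=c_t+\frac12-\mu_{A_t}$. Under
Assumption~\ref{assum},
\begin{align}
\E_tB_t&\le3.3+4\log(1+D_t)\le3.3+6D_t,\label{eq:log}\\
\E_tB_t&\le3+\bigl(1+5^{|\delta_t|}\bigr)/60.\label{eq:exp}
\end{align}
\end{prop}

In App.~\ref{app:thm} we sum these bounds over time and obtain the following.

\begin{theorem}\label{thm}
Under Assumption~\ref{assum}, for every bandit algorithm and every $n\ge1$,
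QuBan satisfies:\\
$1.$ With avg-arm-pt,
\[
\E\bar B(n)\le3.4+\frac5n\sum_{i=1}^k\log\Bigl(1+\frac{|\mu_i|}\sigma\Bigr).
\]
$2.$ With avg-pt,
\[
\E\bar B(n)\le3.3+\frac6n\Bigl(\log\Bigl(1+\frac{|\mu^*|}\sigma\Bigr)
+\frac{R_n}\sigma+\sum_{t=1}^{n-1}\frac{R_t}{\sigma t}\Bigr)+\frac{14}{\sqrt n}.
\]
$3.$ For linear bandits,
\[
\E\bar B(n)\le3.3+\frac6{\sigma n}\,
\E\sum_{t=1}^n|\langle\theta_t-\theta_*,A_t\rangle|.
\]
\end{theorem}

Each part implies the corresponding part of \cite[Theorem~1]{HYF}, with
universal constant $C=14$.

\section{Conclusion and Future Work}
A concave and an exponential upper bound on the function \eqref{eq:g} yield the
whole of the $3.4$-bit theorem, uniformly in the number of arms. We have not
revisited the regret bound, the high-probability bound or the lower bound of
\cite{HYF}, and we have not optimized the constants. It would be interesting to
find the smallest number that can replace $3.4$ in Part~1.

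\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
\begin{proof}
\underline{\textbf{The logarithmic bound:}}
We have $g(v)\le4\log(1+v)$. For $v\le1$ this holds because $v\le\log(1+v)$. For
$v>1$ it holds because $g(v)\le2\log(4v)$ and $4v\le(1+v)^2$.

The window contains $[\hat\mu(t)-2,\hat\mu(t)+2]$, so
$v_t\le(|\eta_t|-2)_++D_t$. From $x_+\le\frac12e^{2x-1}$,
\[
\E_t(|\eta_t|-2)_+\le\tfrac12e^{-5}\,\E_t\bigl(e^{2\eta_t}+e^{-2\eta_t}\bigr)
\le e^{-3}<0.05.
\]
Jensen's inequality gives $\E_tB_t\le3+4\log(1.05+D_t)$. This implies
\eqref{eq:log}, since $4\log1.05<0.3$ and $4/\ln2<6$.

\noindent\underline{\textbf{The exponential bound:}}
We have $4g(v)\le5^v$. Indeed, $e^x\ge ex$ gives $5^x\ge4.3x$ for $x\ge0$, which
covers $v\le1$. For $1<v<2$ it gives
$5^v\ge5^{2/3}\cdot4.3(v-\frac23)\ge4(3v-2)$. For $v\ge2$ we have
$5^v\ge25(v-1)\ge16+8(v-1)\ge16+8\log v$.

The window has midpoint $c_t+\frac12$, so
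$v_t=(|\eta_t-\delta_t|-\frac52)_+$. As $g(0)=0$, it follows that
\[
\E_tg(v_t)\le\frac{\E_t\bigl(5^{\eta_t-\delta_t}+5^{\delta_t-\eta_t}\bigr)}
{4\cdot5^{5/2}}
\le\frac{e^{(\ln5)^2/2}}{4\cdot5^{5/2}}\bigl(1+5^{|\delta_t|}\bigr).
\]
The last fraction is less than $3.7/223<1/60$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
Hoeffding's lemma \cite{Hoeffding} states that a mean-zero variable $X$ with
values in an interval of length $1$ satisfies
$\E e^{\lambda X}\le e^{\lambda^2/8}$. Apply it to $\hat r_t-r_t$, given $r_t$
and the past. For $\xi_t=\hat r_t-\mu_{A_t}$ we get
\begin{equation}\label{eq:mgf}
\E_te^{\lambda\xi_t}\le e^{5\lambda^2/8}\qquad(\lambda\in\mathbb R).
\end{equation}
In particular, $\E_t\xi_t=0$ and $\E_t\xi_t^2\le5/4$.

\medskip\noindent\underline{\textbf{$\bullet$ Avg-pt (Part 2):}}
For $t\ge1$,
\[
\hat\mu(t+1)-\mu_{A_{t+1}}
=\Delta_{A_{t+1}}-\frac1t\sum_{j\le t}\Delta_{A_j}+\frac1t\sum_{j\le t}\xi_j.
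\]
The $\xi_j$ are orthogonal, so
$\E D_{t+1}\le\E\Delta_{A_{t+1}}+R_t/t+\sqrt{5/(4t)}$. At the first iteration
$D_1\le|\mu^*|+\Delta_{A_1}$, so
$4\log(1+D_1)\le4\log(1+|\mu^*|)+6\Delta_{A_1}$. Now sum \eqref{eq:log} over
$t$, and use $6\sum_{t<n}\sqrt{5/(4t)}\le6\sqrt{5n}<14\sqrt n$.

\medskip\noindent\underline{\textbf{$\bullet$ Avg-arm-pt (Part 1):}}
Give each arm its own i.i.d.\ list of pairs $(r,U)$, independently of the other
arms, and let its $m$-th pull reveal the $m$-th pair. By
Assumption~\ref{assum}, this does not change the law of the run. Fix an arm $i$.

\emph{The first pull.} Here the guess is $0$, and
\[
\E_tB_t\le F_i:=3.08+5\log(1+|\mu_i|).
\]
If $|\mu_i|\le\frac14$, this follows from \eqref{eq:exp} and
$(1+5^{3/4})/60<0.08$. Otherwise it follows from \eqref{eq:log} and
$\log\frac54>0.3$.

\emph{Pull number $m+1$, for $m\ge1$.} Let $S_m$ be the sum of the first $m$
rounded rewards in the list, and put $Z=S_m-m\mu_i$. By \eqref{eq:mgf},
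$\E5^{\pm Z}\le5.05^m$. The center at this pull is $c=\lfloor S_m/m\rfloor$.
Since $S_m$ is an integer,
\begin{equation}\label{eq:floor}
S_m-m+1\le mc\le S_m.
\end{equation}
Thus $\delta=c+\frac12-\mu_i$ satisfies
$m|\delta|\le\frac m2+\max\{Z,-Z-1\}$. For $X=5^{|\delta|}/23$ this gives
\[
\E X^m\le\Bigl(1+\frac15\Bigr)\Bigl(\frac{5.05\sqrt5}{23}\Bigr)^m
\le\frac65\,2^{-m}.
\]
If this pull takes place at time $t$, then \eqref{eq:exp} and Bernoulli's
inequality $X^m\ge1+m(X-1)$ give
\[
\E_tB_t-3.4\le\frac{23}{60}(X-1)\le\frac{23}{60}\cdot\frac{X^m}m=:Y_{i,m}.
\]
The variables $Y_{i,m}$ are nonnegative, depend only on the list of arm $i$, and
satisfy
\[
\sum_{m\ge1}\E Y_{i,m}\le0.46\sum_{m\ge1}\frac{2^{-m}}m=0.46\ln2<0.32.
\]

\emph{Adding up.} Let $G_i$ be the event that arm $i$ is pulled by time $n$. The
run does not consult an arm's list before choosing that arm for the first time,
so $G_i$ is independent of the list of arm $i$. Group the iterations by arm, and
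add the terms $Y_{i,m}\ge0$ also for the pulls that never occur. We obtain
\begin{equation}\label{eq:sum}
\sum_{t=1}^n(\E B_t-3.4)
\le\sum_{i=1}^k\mathbb P(G_i)\Bigl[F_i-3.4+\sum_{m\ge1}\E Y_{i,m}\Bigr].
\end{equation}
Each bracket is at most $5\log(1+|\mu_i|)$, which proves Part~1.

\medskip\noindent\underline{\textbf{$\bullet$ Linear bandits (Part 3):}}
Sum \eqref{eq:log} with $D_t=|\langle\theta_t-\theta_*,A_t\rangle|$.
\end{proof}

\section{Discussion of a Variant of the Encoder}\label{app:var}
The prose in \cite[App.~A]{HYF} enters Step~3 whenever $v_t>1$, however $r_t$ is
rounded, and bases that step on $v_t-1$. The value $\hat r_t$ is unchanged, and
the message has $6$ bits when $1<v_t<2$. So in this appendix we replace the
middle line of \eqref{eq:g} by $g(v)=3$. Then $g(v)\le4\log(1+v)$ still holds,
and with it \eqref{eq:log} and Parts~2 and~3.

We show that Part~1 also holds, with a universal constant $C$ in place of $5$.
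Fix an arm $i$ and write $\mu=\mu_i$. It suffices to find new bounds $F_i$ and
$Y_{i,m}$ that make the bracket in \eqref{eq:sum} at most $C\log(1+|\mu|)$.

\medskip\noindent\underline{\textbf{The case $|\mu|>10^{-4}$:}}
We have $6D-0.1\le6\cdot60^3D^4$ for all $D\ge0$. So by \eqref{eq:log} we may
take $F_i=3.3+4\log(1+|\mu|)$ and $Y_{i,m}=6\cdot60^3(S_m/m-\mu)^4$. By
\eqref{eq:mgf} with $\lambda=\pm m^{-1/2}$, and since $x^4\le24\cosh x$, we have
$\E(S_m/m-\mu)^4\le24e^{5/8}/m^2$. The bracket is thus at most $4\log(1+|\mu|)$
plus a universal constant. This is enough, as $|\mu|>10^{-4}$.

\medskip\noindent\underline{\textbf{The case $|\mu|\le10^{-4}$:}}
Let $j=\max\{c_t,-1-c_t\}$. Put $x=-r_t$ if $c_t\ge0$ and $x=r_t$ otherwise, so
that $v_t=\dist(x,[-3-j,\,2-j])$. Note that $g(v)\le3v$ for all $v\ge0$.

Suppose first that $j\in\{0,1\}$, and let $\psi(y)=e^{2y}-1-2y\ge0$. For $y\ge1$
we have $\psi(y)\ge4y$ and $\psi'(y)=2\psi(y)+4y$, so $2\le\psi'/\psi\le3$
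there. Hence, for $a\ge2$, the ratio $3\psi(a-1+v)/\psi(a)$ is at least
$3e^{3(v-1)}\ge v$ if $0\le v\le1$, and at least $3e^{2(v-1)}\ge3v$ if $v>1$. In
both ranges it is at least $g(v)$. Therefore
\[
g(v_t)\le\frac{3\psi(x)}{\psi(3-j)}+\frac{3\psi(-x)}{\psi(4+j)}.
\]
Here $\E_t\psi(\pm x)\le e^{2+2|\mu|}-1+2|\mu|<6.4$, while
$\psi(2),\dots,\psi(5)$ exceed $49.5$, $396$, $2971$ and $22000$. So
$\E_tB_t<3.055$ if $j=0$, and $\E_tB_t<3.4$ if $j=1$. The first pull has $j=0$,
and we take $F_i=3.055$.

If $j\ge2$, then $v_t\le j-2+\dist(x,[-5,0])\le j-2+(x+1)^2/4$. Since
$\E_t(x+1)^2\le1+(1+|\mu|)^2$, pull number $m+1$ satisfies
\[
\E_tB_t-3.4\le3(j-2)+1.11\le1.11\cdot5^{m(j-2)}.
\]
We take the right side as $Y_{i,m}$, whatever the value of $j$. By
\eqref{eq:floor}, $mj\le\max\{S_m,-S_m-1\}$, and by \eqref{eq:mgf},
$\E5^{\pm S_m}\le5.1^m$. Thus
\[
\sum_{m\ge1}\E Y_{i,m}\le1.11\cdot\frac65\sum_{m\ge1}
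\Bigl(\frac{5.1}{25}\Bigr)^m<0.342,
\]
and the bracket is less than $3.055-3.4+0.342<0$. \qed

\end{document}
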